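# Limit Laws for ASE-Based Bandwidth Selection in Kernel Regression without a Finite Error Variance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\hat h$ be the cross validation bandwidth of the Nadaraya–Watson estimator, and let $\hat h_0$ minimize its average squared error (ASE). For one regressor and errors with all moments finite, $n^{3/10}(\hat h-\hat h_0)$ is known to be asymptotically normal. We give a limit theory for $\hat h-\hat h_0$ in every dimension $d$ when the errors are $\sigma(X)\eta$, with $\eta$ centred, independent of $X$, and attracted to a stable law of index $\alpha\in(1,2]$. We assume standard smoothness conditions, a nonzero leading bias, and a sufficiently wide range of bandwidths.

For $d=1$ and $\alpha<2$, the ratio $(\hat h-\hat h_0)/\hat h_0^{3/2}$ converges to a self-normalized stable variable. For $\alpha=2$ it is asymptotically normal, but part of the classical variance can be lost: for Student errors with two degrees of freedom, one of its two terms is multiplied by $49/50$. For $\alpha=2$ and $d\ge9$, a leave-one-out bias dominates unless an explicit constant vanishes. Finally, for $d=1$ and any centred $\eta$ with a moment of order greater than one, the rate $n^{-3/10}$ holds if and only if the variance is finite.

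*Keywords:* Bandwidth selection, Kernel regression, ASE, Infinite variance, Self-normalized sums

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ is a random sample from a distribution on $R^d\times R$. Given a kernel $K$ and a bandwidth $h$, write $K_h(u)=h^{-d}K(u/h)$. The Nadaraya–Watson estimator of $m(x)=E(Y|X=x)$ is

$$\hat m_h(x)=\frac{\sum_iK_h(x-X_i)Y_i}{\sum_iK_h(x-X_i)}.$$

For a weight function $w$, the best bandwidth for the sample at hand is the minimizer $\hat h_0$ of the ASE

$$d_A(h)=n^{-1}\sum_j[\hat m_h(X_j)-m(X_j)]^2w(X_j).$$

Cross validation estimates it by the minimizer $\hat h$ of

$$CV(h)=n^{-1}\sum_j[Y_j-\hat m_{j,h}(X_j)]^2w(X_j),$$

where $\hat m_{j,h}$ is computed without the $j$th observation.

Härdle and Marron (1985) proved that this rule is asymptotically optimal. Härdle, Hall and Marron (1988) showed, for equally spaced design, that $n^{3/10}(\hat h-\hat h_0)$ has a normal limit. Theorem 1 of Kim (2001) gives the same conclusion for the Nadaraya–Watson estimator with one random regressor. Both limit theorems assume that the errors have moments of every order. Benhenni, Girard and Louhichi (2022) relaxed that assumption for Mallows-type criteria in trend estimation with martingale difference errors.

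The distance from a cross validation bandwidth to a deterministic target has been studied by Xia and Li (2002), Racine and Li (2004), Li and Racine (2004), and Barreiro-Ures, Cao and Francisco-Fernández (2021). The two papers of 2004 allow several regressors. All of these limit theorems need at least a finite error variance. Leung (2005) deals with outliers by changing both the estimator and the criterion. We know of no earlier limit law for $\hat h-\hat h_0$ with infinite variance.

In this paper we obtain such laws for all stable domains of attraction with index in $(1,2]$, and the conclusion of Kim's Theorem 1 appears as a special case. We also show that its rate fails for every infinite variance law with a moment of order greater than one. Kim (2001) doubted that the extension to several regressors is routine. Our results bear this out, since even for normal errors the form of the limit changes at $d=8$.

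## 2. Asymptotic results

Let $f$ be the density of $X$ and $\sigma$ the scale function of the errors. Put $R=\int K^2$, $\Sigma=\int uu^TK(u)\,du$, $K_1(u)=-\mathrm{div}(uK(u))$, and

$$B=\tfrac12\mathrm{tr}(\Sigma\nabla^2m)+\nabla m^T\Sigma\nabla f/f,$$

$$I=\int wB^2f,\qquad I_1=\int wB^2,\qquad V=\int w\sigma^2,\qquad V_1=\int w\sigma^2/f.$$

The following assumptions are in force throughout.

(a) $Y_i=m(X_i)+\epsilon_i$ with $\epsilon_i=\sigma(X_i)\eta_i$. The $\eta_i$ are iid and independent of the design, $E\eta=0$, and $0<E|\eta|^p<\infty$ for some $p\in(1,2]$.

(b) $K$ is an even, compactly supported probability density whose second derivatives are Hölder continuous.

(c) $w$ is nonnegative, continuous and compactly supported. On an open set containing its support, $m$ is $C^2$, $f$ is positive and $C^1$, and $\sigma$ is positive and continuous. Also $I>0$.

(d) $\hat h$ and $\hat h_0$ are measurable minimizers over $H_n=[n^{-(1-\delta)/d},n^{-\delta}]$, where $0<\delta<2(p-1)/\{p(d+4)\}$.

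With probability tending to one the denominators are positive and the minimizers exist. Elsewhere they may be defined arbitrarily.

Define $a_n$, $v_n$ and $h_n$ by

$$nE\min(\eta^2/a_n^2,\ |\eta|/a_n)=1,\qquad v_n=a_n^2/n,\qquad h_n=(v_n/n)^{1/(d+4)}.\tag{2.1}$$

The sequence $a_n$ is the norming of Klass (1980). We have $v_n=E\min(\eta^2,a_n|\eta|)\uparrow E\eta^2\in(0,\infty]$ and $a_n^p\le nE|\eta|^p$. Hence every fixed positive multiple of $h_n$ eventually lies inside $H_n$.

Our first two theorems describe the terms of a representation

$$\frac{\hat h-\hat h_0}{\hat h_0}=\hat h_0^{d/2}\,T_n+\frac{\beta_n}{n\hat h_0^d}.\tag{2.2}$$

To state them, let $\ell(x)=E\eta^21\{|\eta|\le x\}$, $c_0=\{dRV/(4I)\}^{1/(d+4)}$, and

$$\beta(z)=\frac{K(0)}{2(d+4)}\Big[(d-4)\frac{I_1}{I}+4\Big(2-\frac{K(0)}R\Big)z\Big],$$

$$\tau^2(\theta)=\frac{4\int w^2B^2\sigma^2f}{(d+4)^2\,dRVI}+\theta\,\frac{8\int K_1^2\int w^2\sigma^4}{(d+4)^2(dRV)^2},$$

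$$\theta_n=\ell(a_n)^{-2}\,E\big[\eta_1^2\eta_2^2\,1\{|\eta_1|\le a_n,\ |\eta_2|\le a_n,\ |\eta_1\eta_2|\le a_n^2h_n^{d/2}\}\big]\in[0,1].$$

Recall that $\eta$ is attracted to the normal law exactly when $\ell$ is slowly varying.

**Theorem 1.** *Assume (a)–(d) and let $\ell$ be slowly varying. Then $\hat h_0/h_n\to c_0$ in probability, and (2.2) holds with random variables satisfying*

$$T_n/\tau(\theta_n)\to N(0,1)\ \text{ in distribution},\qquad \beta_n\to\beta(V_1/V)\ \text{ in probability}.$$

*In particular:*

*(i) If $d\le7$, or if $d=8$ and $E\eta^2=\infty$, then $(\hat h-\hat h_0)/\{\tau(\theta_n)\hat h_0^{1+d/2}\}\to N(0,1)$ in distribution.*

*(ii) If $d=8$ and $E\eta^2<\infty$, then $(\hat h-\hat h_0)/\hat h_0^5\to N\big(\beta(V_1/V)/(c_0^{12}E\eta^2),\ \tau^2(1)\big)$ in distribution.*

*(iii) If $d\ge9$, then $n\hat h_0^{d-1}(\hat h-\hat h_0)\to\beta(V_1/V)$ in probability.*

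If the variance is finite, then $\theta_n\to1$. For $d=1$ and $E\eta^2=1$ we recover $n^{3/10}(\hat h-\hat h_0)\to N(0,c_0^3\tau^2(1))$. For nonuniform designs this variance differs from the one printed in Kim (2001), which does not contain the term $m'f'/f$ of $B$.

With infinite variance, $\theta_n$ need not tend to one. Suppose that $\ell(x)\sim c(\log x)^\gamma$ with $\gamma>0$. Under the law $\ell(a_n)^{-1}x^21\{|x|\le a_n\}P(\eta\in dx)$, the variable $\log|x|/\log a_n$ has distribution function $\ell(a_n^s)/\ell(a_n)\to s^\gamma$ for $0<s\le1$. Since $a_n=n^{1/2+o(1)}$,

$$\theta_n\to P\Big(U_1^{1/\gamma}+U_2^{1/\gamma}\le2-\frac d{d+4}\Big),$$

where $U_1,U_2$ are independent and uniform on $[0,1]$. Every limit in $(0,1)$ therefore occurs. Student's law with two degrees of freedom has $\gamma=1$. The limit is then $1-d^2/\{2(d+4)^2\}$, which is $49/50$ for $d=1$.

Now let $1<\alpha<2$, and suppose that

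$$P(|\eta|>x)\text{ is regularly varying with index }-\alpha,\qquad \frac{P(\eta>x)}{P(|\eta|>x)}\to q\in[0,1].\tag{2.3}$$

Let $\Pi$ be a Poisson random measure with intensity $P(X\in dx)\,\nu(dz)$, where

$$\nu(dz)=(2-\alpha)(\alpha-1)\big(q1\{z>0\}+(1-q)1\{z<0\}\big)|z|^{-\alpha-1}dz.$$

Put

$$\Lambda=\int (wB\sigma)(x)\,z\,d(\Pi-E\Pi),\qquad S=\int\frac{w\sigma^2}f(x)\,z^2\,d\Pi,\qquad S_1=\int\frac{w\sigma^2}{f^2}(x)\,z^2\,d\Pi .$$

Then $\Lambda$ is a nondegenerate $\alpha$-stable variable, while $S$ and $S_1$ are positive and $\alpha/2$-stable.

**Theorem 2.** *Assume (a)–(d) and (2.3). Then (2.2) holds with*

$$\Big(\frac{\hat h_0}{h_n},\ T_n,\ \beta_n\Big)\to\Big(\Big(\frac{dRS}{4I}\Big)^{1/(d+4)},\ T,\ \beta(S_1/S)\Big),\qquad T=\frac{2}{(d+4)\sqrt{dRI}}\,\frac{\Lambda}{\sqrt S},$$

*in distribution. In particular:*

*(i) If $d(2\alpha-3)<4\alpha$, as is always the case for $d\le8$, then $(\hat h-\hat h_0)/\hat h_0^{1+d/2}\to T$ in distribution.*

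*(ii) If $d(2\alpha-3)>4\alpha$, then $n\hat h_0^{d-1}(\hat h-\hat h_0)\to\beta(S_1/S)$ in distribution.*

Here $\hat h_0$ is random even to first order, so no deterministic bandwidth is asymptotically equivalent to it. Cross validation nevertheless follows it. For $d=1$ the exact order of $\hat h-\hat h_0$ is $(a_n/n)^{3/5}=n^{-3(\alpha-1)/(5\alpha)+o(1)}$. The variable $T$ is a weighted version of the self-normalized limits of Logan, Mallows, Rice and Shepp (1973).

The second term of (2.2) is not vacuous. If $f$ equals a constant $f_0$ on the support of $w$, then in both theorems the limit of $\beta_n$ is

$$\frac{K(0)\{d+4-4K(0)/R\}}{2(d+4)f_0}.$$

For $K(u)\propto(1-|u|^2)_+^3$ we have $K(0)/R=(1+d/8)(1+d/10)(1+d/12)>1+d/4$, so this limit is negative.

The proofs also give the price paid in ASE. Let $\rho_n=h_n^{d/2}+(nh_n^d)^{-1}$. Under the conditions of either theorem,

$$\frac{d_A(\hat h)}{d_A(\hat h_0)}-1=2d\Big(\frac{\hat h-\hat h_0}{\hat h_0}\Big)^2+o_p(\rho_n^2).\tag{2.4}$$

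Our last theorem needs no regular variation. For $d=1$ its exponent is $3/10$.

**Theorem 3.** *Assume (a)–(d) and let $d\le8$. Then $n^{(d+2)/(2d+8)}(\hat h-\hat h_0)$ is bounded in probability if and only if $E\eta^2<\infty$.*

## 3. Proofs

As in Härdle *et al.* (1988) and Kim (2001), we subtract the first order conditions of the two criteria. We cannot centre the criteria at their means, which may be infinite. Instead we condition on the design and keep all the squares $\epsilon_i^2$ in the leading term. The separation of squares from cross products is familiar from work on heavy tailed autocovariances (Davis and Resnick (1986)).

Write $w_j=w(X_j)$, and similarly for other functions. Let $\mathcal X$ be the $\sigma$-field generated by the design, and put

$$\hat f_j=n^{-1}\sum_{i\ne j}K_h(X_j-X_i),\qquad W_{ji}=\frac{K_h(X_j-X_i)}{n\hat f_j}\quad(i\ne j),\qquad W_{jj}=0,$$

$$b_j=\sum_iW_{ji}(m_i-m_j),\qquad \pi_j=\frac{K(0)}{K(0)+nh^d\hat f_j}.$$

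The leave-one-out error is $e_j=\hat m_{j,h}(X_j)-m_j=b_j+\sum_iW_{ji}\epsilon_i$, and the full-sample error is $\hat m_h(X_j)-m_j=(1-\pi_j)e_j+\pi_j\epsilon_j$. For weights $g_j$ define

$$F[g]=n^{-1}\sum_jg_j\Big(b_j^2+\sum_iW_{ji}^2\epsilon_i^2\Big),\qquad G[g]=n^{-1}\sum_jg_je_j^2-F[g],\qquad \Gamma[g]=2n^{-1}\sum_jg_je_j\epsilon_j.$$

All three theorems rest on the exact expansions

$$CV=n^{-1}\sum_jw_j\epsilon_j^2+F+Z_1-Z_0,\qquad d_A=F-\Delta+Z_1+Z_2,\tag{3.1}$$

where $F=F[w]$, $Z_0=\Gamma[w]$, $Z_1=G[w]$, and

$$\Delta=F[w\pi(2-\pi)]-n^{-1}\sum_jw_j\pi_j^2\epsilon_j^2,\qquad Z_2=\Gamma[w\pi(1-\pi)]-G[w\pi(2-\pi)].$$

The lemmas use the following notation. Let $D=h\,\partial/\partial h$ and

$$r=r_n(h)=h^4+v_n/(nh^d).$$

We write $g=O_2(s)$ if $|g|+|Dg|+|D^2g|\le Cs$, uniformly in $h\in H_n$ and in all indices, with a nonrandom $C$. We write $o_2(s)$ if $C$ can be replaced by a nonrandom null sequence, and $o_{2,p}(s)$ if it can be replaced by an $o_p(1)$ variable. By Leibniz's rule these symbols multiply in the usual way.

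Fix a compact neighbourhood $U$ of the support of $w$ inside the open set in (c). For large $n$ only design points in $U$ enter (3.1), and free indices below refer to such points. Fix $A\ge\sqrt d$ such that $K$ vanishes outside $\{|u|\le A/2\}$, and put $\chi_{ik}=1\{|X_i-X_k|\le Ah\}$.

**Lemma 1.** *There are events $E_n\in\mathcal X$ with $P(E_n)\to1$ on which the following hold. Every ball of radius $Ah$, with $h\in H_n$ and centre in $U$, contains at most $Cnh^d$ design points. Moreover,*

$$W_{ji}=\frac{K_h(X_j-X_i)}{nf_j}+o_2\Big(\frac{\chi_{ij}}{nh^d}\Big),\qquad \pi_j=\frac{K(0)/f_j+o_2(1)}{nh^d},\qquad b_j=h^2B_j+o_2(r^{1/2}).$$

*For $g=w$ and $g=w/f$,*

$$\sum_jg_jW_{ji}^2=\frac{Rg_i/f_i+o_2(1)}{nh^d}.$$

*Finally, $(nh^d)^{-1}\sum_{k\ne i}K_1^2((X_i-X_k)/h)=f_i\int K_1^2+o(1)$ uniformly.*

**Proof:** Let $J$ be Hölder continuous with compact support, and let $\phi(y)$ be either $1$ or $\{m(y)-m(x)\}/h$. The variables $J((x-X_i)/h)\phi(X_i)$ are bounded and have variance $O(h^d)$. They are Hölder continuous in $(x,h)\in U\times H_n$, with a constant bounded by a power of $n$. Since $nh^d\ge n^\delta$, Bernstein's inequality on a grid of polynomial size shows that, with probability tending to one,

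$$\Big|n^{-1}\sum_iJ_h(x-X_i)\phi(X_i)-EJ_h(x-X)\phi(X)\Big|\le C\Big(\frac{\log n}{nh^d}\Big)^{1/2}\quad\text{on }U\times H_n.\tag{3.2}$$

Deleting one summand costs $O(1/(nh^d))$. Let $E_n$ be the event that (3.2) holds for the finitely many $J$ used below. A choice with $J\ge1\{|u|\le A\}$ gives the counting bound, and $J=K_1^2$ gives the last assertion.

Let $K_0=K$ and $K_2=-\mathrm{div}(uK_1)$. For $l=0,1,2$ we have $D^lK_h=(K_l)_h$. Each $K_l$ is even, $\int K_1=\int K_2=0$, and $\int uu^TK_l=2^l\Sigma$. Thus (3.2) gives $\hat f_j=f_j+o_2(1)$, and the formulas for $W_{ji}$ and $\pi_j$ follow.

By Taylor's formula, uniformly on $U$,

$$E(K_l)_h(x-X)\{m(X)-m(x)\}=2^lh^2B(x)f(x)+o(h^2).$$

The corresponding sample mean differs from this by $O(h\{\log n/(nh^d)\}^{1/2})$. This is $o(r^{1/2})$, because $h\le n^{-\delta}$. The formula for $b_j$ follows.

Lastly, $K_h^2=h^{-d}(K^2)_h$. The argument used for $\hat f_j$, with $K^2$ in place of $K$, gives $n^{-1}\sum_{j\ne i}(K^2)_h(X_j-X_i)=Rf_i+o_2(1)$. Uniform continuity and the counting bound allow us to replace $g_j/f_j^2$ by $g_i/f_i^2$ in the leading part of $\sum_jg_jW_{ji}^2$. This proves the remaining formula. □

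Call $Z(h)$ a *local form* if, on $E_n$,

$$Z=\sum_i\lambda_i\eta_i+\sum_{i\ne k}q_{ik}\eta_i\eta_k,\qquad \lambda_i=O_2(r^{1/2}/n),\quad q_{ik}=O_2\Big(\frac{\chi_{ik}}{n^2h^d}\Big),\tag{3.3}$$

with $\mathcal X$-measurable coefficients. Apart from the bounded factors $\sigma_i$, the coefficients of $G[g]$ are $2n^{-1}\sum_jg_jb_jW_{ji}$ and $n^{-1}\sum_jg_jW_{ji}W_{jk}$. Those of $\Gamma[g]$ are $2n^{-1}g_ib_i$ and $2n^{-1}g_iW_{ik}$. Also $W_{ji}$ and its derivatives vanish when $|X_i-X_j|>Ah/2$. By Lemma 1, therefore, $Z_0$, $Z_1$ and $nh^dZ_2$ are local forms.

**Lemma 2.** *Let $\lambda_i$ and $q_{ik}$ be as in (3.3). Let $(\xi_i,\zeta_i)$ be iid pairs, independent of $\mathcal X$, with*

$$E\xi_i^2\le s_1^2v_n,\qquad E\zeta_i^2\le s_2^2v_n,\qquad |E\xi_i|,\ |E\zeta_i|\le\mu a_n/n.$$

*Let a bar denote centring, and let $\|\cdot\|$ be the $L^2$ norm given $\mathcal X$. On $E_n$, for each $h\in H_n$,*

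$$\Big\|\sum\lambda_i\xi_i\Big\|\le C(s_1+\mu)h^{d/2}r,\qquad \Big\|\sum_{i\ne k}q_{ik}\bar\xi_i\bar\zeta_k\Big\|\le Cs_1s_2h^{d/2}r,$$

$$\Big\|\sum_{i\ne k}q_{ik}(\xi_i\zeta_k-\bar\xi_i\bar\zeta_k)\Big\|\le C\mu(s_1+s_2+\mu)h^dr.$$

*The same bounds hold after $D$ or $D^2$ is applied to the coefficients.*

**Proof:** Note that $(a_n/n)^2=v_n/n\le h^dr$. The first bound follows by computing the mean and the variance.

By the counting bound, $\sum q_{ik}^2\le C/(n^2h^d)$, and the row and column sums of $|q_{ik}|$ are at most $C/n$. The second moment of the centred bilinear form is at most $2s_1^2s_2^2v_n^2\sum q_{ik}^2$, which gives the second bound.

The last expression consists of two centred linear forms and a constant. Their norms are at most $C\mu s_1v_n/n$, $C\mu s_2v_n/n$ and $C\mu^2v_n/n$. □

**Lemma 3.** *If $Z$ is a local form, then $\sup_{H_n}|Z|/r=o_p(1)$. For each $L>1$, uniformly in $h,h'\in[h_n/L,Lh_n]$,*

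$$|Z(h)|+|DZ(h)|=O_p(h_n^{4+d/2}),\qquad |DZ(h)-DZ(h')|\le O_p(h_n^{4+d/2})\,|\log(h/h')|^{1/2}.$$

**Proof:** For $M\ge1$ let $\xi=\eta1\{|\eta|\le Ma_n\}$. By (2.1) and $E\eta=0$,

$$nP(\xi\ne\eta)\le1/M,\qquad E\xi^2\le Mv_n,\qquad |E\xi|\le a_n/n.\tag{3.4}$$

As $M$ is arbitrary, it suffices to prove the lemma with $\xi_i$ in place of $\eta_i$. Lemma 2 then gives $\|D^lZ(h)\|\le C_Mh^{d/2}r$ for $l=0,1,2$.

On an interval of fixed logarithmic length,

$$\sup g^2\le C\int\{g^2+(Dg)^2\}\frac{dh}h,\qquad |g(h)-g(h')|^2\le|\log(h/h')|\int(Dg)^2\frac{dh}h.$$

Taking $g=Z$ and $g=DZ$ on $[h_n/L,Lh_n]$ proves the local assertions. For the first assertion, cover $H_n$ by $O(\log n)$ subintervals of the form $[h,2h]$. This gives $\|\sup_{H_n}|Z|/r\|^2\le C_Mn^{-\delta d}\log n\to0$. □

Now define

$$\Lambda_n=a_n^{-1}\sum_iw_iB_i\epsilon_i,\qquad S_n=a_n^{-2}\sum_i\frac{w_i\epsilon_i^2}{f_i},\qquad S_{1n}=a_n^{-2}\sum_i\frac{w_i\epsilon_i^2}{f_i^2},\qquad t_n=\Big(\frac{dRS_n}{4I}\Big)^{1/(d+4)}.$$

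Let $h_n^{4+d/2}Q_n(t)$ be the quadratic part of $DZ_0(th_n)$, and set $Q_n=0$ off $E_n$. With $u_n=a_n^2h_n^{d/2}$, we have on $E_n$

$$Q_n(t)=u_n^{-1}\sum_{i<k}c_{ik}\eta_i\eta_k,\qquad c_{ik}=2nh_n^d\,\sigma_i\sigma_k\,(w_iDW_{ik}+w_kDW_{ki})\big|_{h=th_n}.\tag{3.5}$$

For fixed $t$, $|c_{ik}|\le C\chi_{ik}$. By Lemma 3, $Q_n$ is tight in the uniform norm on each compact subinterval of $(0,\infty)$.

**Lemma 4.** *Fix $c>0$. On the event $\{S_n\ge c\}$ we have $\hat h_0/h_n=t_n+o_p(1)$, relation (2.4), and*

$$\frac{\hat h-\hat h_0}{\hat h_0}=h_n^{d/2}\,\frac{4t_n^2\Lambda_n+Q_n(t_n)}{4(d+4)It_n^4}+\frac{\beta(S_{1n}/S_n)}{n(t_nh_n)^d}+o_p(\rho_n).\tag{3.6}$$

**Proof:** By (3.4), $a_n^{-2}\sum\eta_i^2$ and $\Lambda_n$ are $O_p(1)$. Lemma 1 and the law of large numbers for the design therefore give

$$F=M_n+o_{2,p}(r),\qquad M_n(h)=Ih^4+\frac{RS_nv_n}{nh^d},\tag{3.7}$$

$$\Delta=\frac1{nh^d}\Big\{2K(0)I_1h^4+K(0)(2R-K(0))\frac{S_{1n}v_n}{nh^d}+o_{2,p}(r)\Big\}.\tag{3.8}$$

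On $\{S_n\ge c\}$ the ratio $M_n/r$ is bounded away from zero. By (3.1) and Lemma 3, both $d_A$ and $CV-n^{-1}\sum w_j\epsilon_j^2$ equal $M_n(1+o_p(1))$, uniformly on $H_n$. The minimizer of $M_n$ is $\tilde h=t_nh_n$, and

$$M_n(x\tilde h)=I\tilde h^4(x^4+4x^{-d}/d).$$

Hence $\hat h/\tilde h\to1$ and $\hat h_0/\tilde h\to1$ in probability. In particular both minimizers are interior points of $H_n$, apart from an event of vanishing probability.

Subtracting their first order conditions gives

$$DF(\hat h)-DF(\hat h_0)=DZ_0(\hat h)-D\Delta(\hat h_0)+DZ_2(\hat h_0)-\{DZ_1(\hat h)-DZ_1(\hat h_0)\}.$$

By (3.7) and the mean value theorem, the left side is $\{4(d+4)I+o_p(1)\}\tilde h^4\log(\hat h/\hat h_0)$. By Lemma 3, the last two terms on the right are $o_p(h_n^{4+d/2})$, and so is $DZ_0(\hat h)-DZ_0(\tilde h)$.

Replacing $b_j$ by $h^2B_j$ in $Z_0$ changes it by a null sequence times a local form. Since $a_n/n=h_n^{2+d/2}$, it follows that

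$$DZ_0(\tilde h)=h_n^{4+d/2}\{4t_n^2\Lambda_n+Q_n(t_n)+o_p(1)\}.$$

Differentiating (3.8) and using $dRS_nv_n/(n\tilde h^d)=4I\tilde h^4$, we get

$$-D\Delta(\hat h_0)=\frac{4(d+4)I\tilde h^4}{n\tilde h^d}\{\beta(S_{1n}/S_n)+o_p(1)\}.$$

Thus $\log(\hat h/\hat h_0)=O_p(\rho_n)$, and (3.6) follows.

The same estimates and $Dd_A(\hat h_0)=0$ show that, uniformly for $h$ between $\hat h_0$ and $\hat h$,

$$Dd_A(h)=4(d+4)I\tilde h^4\log(h/\hat h_0)+o_p(h_n^4\rho_n).$$

Integrate with respect to $dh/h$ and divide by $d_A(\hat h_0)=\{(d+4)I/d+o_p(1)\}\tilde h^4$. This gives (2.4). □

**Lemma 5.** *If $\ell$ is slowly varying, then $S_n\to V$ and $S_{1n}\to V_1$ in probability. For fixed $t>0$, $\{4t^2\Lambda_n+Q_n(t)\}/s_n\to N(0,1)$ in distribution, where*

$$s_n^2=16t^4\int w^2B^2\sigma^2f+8\theta_nt^{-d}\int K_1^2\int w^2\sigma^4.$$

**Proof:** Slow variation implies (Feller (1971), Section VIII.9) that, as $x\to\infty$,

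$$x^2P(|\eta|>x)+xE|\eta|1\{|\eta|>x\}+x^{-2}E\eta^41\{|\eta|\le x\}=o(\ell(x)).\tag{3.9}$$

Let $\xi=\eta1\{|\eta|\le a_n\}$. By (2.1) and (3.9),

$$E\xi^2=\ell(a_n)\sim v_n,\qquad nP(\xi\ne\eta)\to0,\qquad E\xi=o(a_n/n),\qquad E\xi^4=o(nv_n^2).$$

Chebyshev's inequality now gives the limits of $S_n$ and $S_{1n}$. It also follows that replacing $\eta_i$ by $\bar\xi_i$ changes $\Lambda_n$ by $o_p(1)$.

For the rest of the proof we condition on $\mathcal X$, work on $E_n$, and put $h=th_n$. We shall repeatedly use $u_n^2=n^2h_n^dv_n^2$.

*Truncation of products.* Put

$$\psi(x,y)=xy\,1\{|x|\le a_n,\ |y|\le a_n,\ |xy|\le u_n\}.$$

For $|x|\le a_n$ this equals $xy1\{|y|\le\kappa(x)\}$, where $\kappa(x)=\min(a_n,u_n/|x|)$. Now $\kappa(x)\ge a_nh_n^{d/2}\to\infty$ and $\ell(\kappa(x))\le v_n$. So (3.9) gives, uniformly in $|x|\le a_n$,

$$P(\kappa(x)<|\eta|\le a_n)\le o(v_n)\frac{x^2}{u_n^2},\qquad E|\eta|1\{\kappa(x)<|\eta|\le a_n\}\le o(v_n)\frac{|x|}{u_n},\tag{3.10}$$

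$$E\psi^4(x,\eta)\le o(v_n)\,x^4\kappa^2(x)\le o(v_n)\,u_n^2x^2.\tag{3.11}$$

There are $O(n^2h_n^d)$ pairs with $c_{ik}\ne0$. By (3.10), the probability that $\psi(\eta_i,\eta_k)\ne\eta_i\eta_k$ for one of them is at most

$$nP(|\eta|>a_n)+n^2h_n^d\,o(v_n^2)/u_n^2=o(1).$$

So we may put $\psi(\eta_i,\eta_k)$ in place of $\eta_i\eta_k$ in (3.5).

*Centring.* Let $g(x)=E\psi(x,\eta)$ and

$$\psi_{ik}=\psi(\eta_i,\eta_k)-g(\eta_i)-g(\eta_k)+Eg(\eta).$$

Then $\psi_{ik}$ has mean zero given either argument. With $c_i=\sum_{k\ne i}c_{ik}=O(nh_n^d)$,

$$\sum_{i<k}c_{ik}\{\psi(\eta_i,\eta_k)-\psi_{ik}\}=\sum_ic_i\{g(\eta_i)-\tfrac12Eg(\eta)\}.$$

By (3.10), $g(\eta)=\xi E\xi+g_1(\eta)$ with $E|g_1(\eta)|=o(v_n^2/u_n)$. The contribution of $\xi E\xi$ to the last sum has $L^2$ norm $O(a_n^2h_n^d)=o(u_n)$. The contribution of $g_1$ has $L^1$ norm $o(n^2h_n^dv_n^2/u_n)=o(u_n)$. Hence $4t^2\Lambda_n+Q_n(t)=\Omega+o_p(1)$, where

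$$\Omega=\sum_i\Big\{4t^2a_n^{-1}w_iB_i\sigma_i\bar\xi_i+u_n^{-1}\sum_{k>i}c_{ik}\psi_{ik}\Big\}.$$

*Variance.* As $E\eta=0$, we have $|g(\eta)|\le|\xi|\,E|\eta|1\{|\eta|>a_nh_n^{d/2}\}$. Thus $Eg^2(\eta)=o(v_n)$, and $E\psi_{12}^2=(\theta_n+o(1))v_n^2$. Lemma 1 gives

$$c_{ik}=4t^{-d}K_1\Big(\frac{X_i-X_k}h\Big)\frac{w_i\sigma_i^2}{f_i}+o(\chi_{ik}),\qquad \frac{\sum_{i<k}c_{ik}^2}{n^2h_n^d}=8t^{-d}\int K_1^2\int w^2\sigma^4+o_p(1).$$

The variables $\bar\xi_i$ and $\psi_{ik}$, $i<k$, are mutually orthogonal. So the conditional variance of $\Omega$ is $s_n^2+o_p(1)$. Since $I>0$, the sequence $s_n^2$ is bounded away from zero.

*Normality.* Divide $R^d$ into cubes of side $h$. Of these, $O(h_n^{-d})$ meet $U$. Let $\Omega_j$ be the part of the outer sum defining $\Omega$ for which $X_i$ lies in the $j$th cube. Each $\Omega_j$ involves at most $N=Cnh_n^d$ of the errors. The $\Omega_j$ are orthogonal and have a dependency graph of bounded degree.

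For centred variables with such a graph, whose sum has variance $s^2$, the Wasserstein distance between $\sum\Omega_j/s$ and $N(0,1)$ is at most

$$C\Big\{s^{-3}\sum E|\Omega_j|^3+s^{-2}\Big(\sum E\Omega_j^4\Big)^{1/2}\Big\},$$

where $C$ depends only on the degree (Ross (2011), Section 3.2). By the Cauchy–Schwarz inequality it suffices to show that $\sum E\Omega_j^4\to0$.

The linear parts contribute at most $Ch_n^{-d}a_n^{-4}(NE\xi^4+N^2v_n^2)=o(1)$. For the quadratic parts, a product of four factors $\psi_{ik}$ has mean zero unless every index in it occurs at least twice. This leaves three cases.

- With two distinct indices, the mean is $E\psi_{12}^4=o(u_n^2v_n^2)$, by (3.11) and Jensen's inequality.
- With three, the product has the form $\psi_{12}^2\psi_{13}^2$ or $\psi_{12}^2\psi_{13}\psi_{23}$. Its mean is at most $E\psi_{12}^2\psi_{13}^2$ in modulus. This is $o(nv_n^4)$, because $E(\psi_{12}^2|\eta_1)\le Cv_n(\xi_1^2+v_n)$.
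- With four, the product has the form $\psi_{12}^2\psi_{34}^2$ or $\psi_{12}\psi_{23}\psi_{34}\psi_{41}$. Its mean is at most $(E\psi_{12}^2)^2\le Cv_n^4$ in modulus.

The total contribution is at most

$$Ch_n^{-d}u_n^{-4}\{N^2o(u_n^2v_n^2)+N^3o(nv_n^4)+N^4v_n^4\}=o(1)+o(1)+O(h_n^d).$$

This proves conditional asymptotic normality, in probability. The unconditional statement follows by bounded convergence. □

**Lemma 6.** *Under (2.3), $(\Lambda_n,S_n,S_{1n})\to(\Lambda,S,S_1)$ in distribution, and $Q_n\to0$ in probability, uniformly on compact subsets of $(0,\infty)$.*

**Proof:** Karamata's theorem and (2.1) give $nP(|\eta|>a_n)\to(2-\alpha)(\alpha-1)/\alpha$. They also show, for $0<\varepsilon<1$, that $nP(\eta/a_n\in\cdot)$ converges weakly to $\nu$ on $\{|z|>\varepsilon\}$, together with its first moment, and that

$$\ell(\varepsilon a_n)/v_n\to(\alpha-1)\varepsilon^{2-\alpha}.\tag{3.12}$$

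The first assertion follows by the usual Poisson argument (compare LePage, Woodroofe and Zinn (1981)). The points $(X_i,\eta_i/a_n)$ with $|\eta_i|>\varepsilon a_n$ converge in law to the restriction of $\Pi$ to $\{|z|>\varepsilon\}$. So their contributions to the three sums converge jointly, the contribution to $\Lambda_n$ being centred at its mean. By (3.12), the rest of $\Lambda_n$ has mean zero and asymptotic variance $O(\varepsilon^{2-\alpha})$, and the rest of $S_n+S_{1n}$ has asymptotic mean $O(\varepsilon^{2-\alpha})$. The same bounds hold for the limiting integrals. Now let $\varepsilon\to0$.

For the second assertion, fix $t$ and $M\ge1$. Outside an event of probability at most $1/M$ we have $\eta_i=\xi_i+\zeta_i$ for all $i$, where

$$\xi_i=\eta_i1\{|\eta_i|\le\varepsilon a_n\},\qquad \zeta_i=\eta_i1\{\varepsilon a_n<|\eta_i|\le Ma_n\}.$$

Apply Lemma 2 with $\mu=1/\varepsilon$. By (3.12), the parts of $Q_n(t)$ containing a factor $\xi$ have norm at most $C(M\varepsilon^{2-\alpha})^{1/2}+o(1)$. The part with two factors $\zeta$ is zero, except with conditional probability at most

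$$Cn^2h_n^dP(|\eta|>\varepsilon a_n)^2=O(h_n^d).$$

Letting $n\to\infty$, then $\varepsilon\to0$, and then $M\to\infty$ gives $Q_n(t)=o_p(1)$. Tightness makes the convergence locally uniform. □

We can now finish the proofs of Theorems 1 and 2. In both cases $1/S_n=O_p(1)$, by Lemma 5 or Lemma 6. So the conclusions of Lemma 4, including (2.4), hold without the restriction $S_n\ge c$. Share the remainder in (3.6) between its two terms. This gives (2.2) with

$$T_n=\frac{4t_n^2\Lambda_n+Q_n(t_n)}{4(d+4)I\,t_n^{4+d/2}}+o_p(1),\qquad \beta_n=\beta(S_{1n}/S_n)+o_p(1).\tag{3.13}$$

For Theorem 1 we have $t_n\to c_0$ in probability. By Lemma 3 we may replace $t_n$ by $c_0$ in (3.13). Lemma 5 then applies with $t=c_0$, and

$$s_n^2/\{16(d+4)^2I^2c_0^{8+d}\}=\tau^2(\theta_n).$$

The ratio of the scales of the two terms in (2.2) is of order $nh_n^{3d/2}=n(v_n/n)^{3d/(2d+8)}$, where $v_n=n^{o(1)}$. This tends to infinity for $d\le7$, equals $v_n$ for $d=8$, and tends to zero for $d\ge9$. Statements (i)–(iii) follow.

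For Theorem 2, Lemma 6 gives $Q_n(t_n)=o_p(1)$. Hence

$$T_n=\frac{2\Lambda_n}{(d+4)\sqrt{dRIS_n}}+o_p(1),$$

and the joint limit follows from the same lemma. Here $a_n=n^{1/\alpha+o(1)}$, so

$$nh_n^{3d/2}=n^{\{4\alpha-d(2\alpha-3)\}/\{\alpha(d+4)\}+o(1)}.$$

This gives (i) and (ii). □

It remains to prove Theorem 3. Sufficiency follows from Theorem 1. For necessity, suppose that $E\eta^2=\infty$ and that the stated sequence is bounded in probability. Since $v_n\to\infty$ and $d\le8$, we have $\hat h-\hat h_0=o_p(h_n^{1+d/2})$ and $(nh_n^d)^{-1}=o(h_n^{d/2})$. By Lemma 4, for every $c>0$,

$$1\{S_n\ge c\}\,\{4t_n^2\Lambda_n+Q_n(t_n)\}\to0\quad\text{in probability}.\tag{3.14}$$

We show that this cancellation is impossible.

*A subsequence.* Let $\Psi(a)=E\min(\eta^2/a,|\eta|)$. This function is positive, nonincreasing and locally absolutely continuous, with $\Psi'(a)=-\ell(a)/a^2$ almost everywhere. Also $a\Psi(a)$ is nondecreasing, and $\Psi(a_n)=a_n/n$. In particular $a_n/n$ is nonincreasing, so $v_n\le2v_{n-1}$. For almost every $a\in[a_{n-1},a_n]$ we thus have

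$$-a\Psi'(a)/\Psi(a)\le2\ell(a_n)/v_n.$$

If $\ell(a_n)/v_n\to0$, then $\Psi(a)=a^{-o(1)}$, which contradicts $\Psi(a)\le a^{1-p}E|\eta|^p$. We may therefore restrict $n$ to a subsequence on which $\ell(a_n)\ge c_1v_n$ for some $c_1>0$.

*A limit along the subsequence.* Let $P^*$ be the conditional law given $\max_i|\eta_i|\le a_n$. This event has probability at least $(1-1/n)^n\ge1/4$ for $n\ge2$, so (3.14) also holds under $P^*$. Under $P^*$ the $\eta_i$ are iid and independent of $\mathcal X$, and

$$|\eta_i|\le a_n,\qquad |E^*\eta|\le2a_n/n,\qquad c_1v_n\le E^*\eta^2\le2v_n.$$

By Rosenthal's inequality, each moment of $\Lambda_n$ and $S_n$ is bounded in $n$. Given one observation, the conditional mean of $\Lambda_n^2$ is at least the variance of the sum of its other $n-1$ terms. Therefore, for large $n$,

$$E^*(\Lambda_n^2S_n)\ge(1-1/n)\,\mathrm{Var}^*(\Lambda_n)\,E^*S_n\ge c_2>0.$$

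The proof of Lemma 3 applies under $P^*$ without truncation. It shows that, on compact intervals, $Q_n$ is tight and $E^*\sup Q_n^2$ is bounded. Along a further subsequence, $(\Lambda_n,S_n,Q_n)$ converges in law to some $(\Lambda^*,S^*,Q^*)$, with $Q^*$ continuous on $(0,\infty)$. Put $t^*=\{dRS^*/(4I)\}^{1/(d+4)}$. Uniform integrability and (3.14) give

$$E(\Lambda^{*2}S^*)>0,\qquad 4t^{*2}\Lambda^*+Q^*(t^*)=0\ \text{ a.s. on }\{S^*>0\}.\tag{3.15}$$

*Orthogonality.* Fix $t>0$, and let $\Phi=\phi(\Lambda_n,S_n)$ with $\phi$ smooth and compactly supported. By Lemma 2, replacing $\eta_i$ by $\bar\eta_i=\eta_i-E^*\eta$ changes $Q_n(t)$ by $O(h_n^{d/2})$ in $L^2$.

Let $\Phi^i$, $\Phi^k$ and $\Phi^{ik}$ be the values of $\Phi$ after $\eta_i$, $\eta_k$ or both are set to zero. Observation $i$ adds a vector of length at most $C|\eta_i|/a_n$ to $(\Lambda_n,S_n)$. So for $i\ne k$,

$$|E^*(\bar\eta_i\bar\eta_k\Phi\,|\,\mathcal X)|=|E^*\{\bar\eta_i\bar\eta_k(\Phi-\Phi^i-\Phi^k+\Phi^{ik})\,|\,\mathcal X\}|\le Cv_n^2/a_n^2=Cv_n/n.$$

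Since $\sum|c_{ik}|\le Cn^2h_n^d$, (3.5) gives $E^*\{Q_n(t)\Phi\}=O(h_n^{d/2})$. Passing to the limit, we obtain $E\{Q^*(t)\,|\,\Lambda^*,S^*\}=0$ for every $t>0$.

On $\{1/L\le S^*\le L\}$ we may put $t=t^*$ in this identity. To see this, approximate $t^*$ by finitely valued functions of $S^*$, and use the continuity of $Q^*$ and the integrability of its supremum on compact intervals. Taking conditional expectations in the second part of (3.15), and letting $L\to\infty$, we find that $\Lambda^*=0$ almost surely on $\{S^*>0\}$. This contradicts the first part of (3.15). □
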